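# An Exact Criterion for the Q-Superlinear Convergence of Biggs' Method and Related Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Biggs' method is one of a class of BFGS variants that replace the secant equation by $H_{i+1}y_i=\rho_is_i$. Schnabel proved Q-superlinear convergence under a bound on $\sum|\rho_i-1|$, and showed for functions of one variable that $\rho_i\to1$ is necessary. We close the gap between these conditions. Consider an infinite run with unit steps, positive parameters and positive definite matrices, converging to a minimizer at which the Hessian is positive definite and square-Dini continuous (Hölder continuity suffices). We prove that it converges Q-superlinearly if and only if $\rho_i\to1$. More generally, if $\tau=\limsup|\rho_i-1|<1$, its asymptotic Q-factor in the Hessian norm lies between $\tau/5$ and $\tau$, in every dimension. We give corresponding local and line search theorems. In two or more dimensions, no modulus of continuity outside the square-Dini class makes $\rho_i\to1$ sufficient. As an application, we determine which errors in function values Biggs' formula tolerates.

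## 1. Introduction

We study quasi-Newton methods for the problem

$$\min_{x\in R^n}f(x).\tag{1.1}$$

Write $g_i=\nabla f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The methods have the form

$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad\lambda_i>0,\tag{1.2}$$

$$H_{i+1}=\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\rho_i\frac{s_is_i^T}{s_i^Ty_i}.\tag{1.3}$$

Update (1.3) satisfies Huang's [6] modified secant equation $H_{i+1}y_i=\rho_is_i$. The choice $\rho_i=1$ gives BFGS. Biggs [2] obtains $\rho_i$ from a cubic model of $f$ along the step, and Yuan [12] from a quadratic one.

By a *run* we mean a sequence generated by (1.2)–(1.3) with $H_0$ symmetric positive definite, $\rho_i>0$ and $s_i^Ty_i>0$. Every $H_i$ is then positive definite. The run stops if some $g_i=0$, and is otherwise *infinite*. A *direct prediction run* has $\lambda_i\equiv1$. A *line search run* satisfies the Wolfe conditions

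$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i,\tag{1.4}$$

where $0<\beta_1<\beta_2<1$ and $\beta_1<1/2$, and takes $\lambda_i=1$ whenever (1.4) allows it.

A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$. Our hypothesis on $f$ is the following.

**(A)** The function $f$ is twice continuously differentiable near $x_*$, $\nabla f(x_*)=0$, and $G=\nabla^2f(x_*)$ is positive definite. Near $x_*$ we have $\|\nabla^2f(x)-G\|\le\omega(\|x-x_*\|)$ for a modulus satisfying the square-Dini condition

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty.\tag{1.5}$$

For BFGS, Q-superlinear convergence was proved locally by Broyden, Dennis and Moré [3], and for line search runs on convex functions by Powell [9]. Schnabel [11] extended both theorems to Biggs' method, assuming $\omega(t)=\ell t$. He also extended them to general parameters with $\sum|\rho_i-1|$ finite (and small, in the local theorem). In the other direction, he observed that $\rho_i\to1$ is necessary in one dimension. Yuan [12] proved global and superlinear convergence for his own parameter.

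The weakest sufficient condition we know of comes from the trace and determinant function of Byrd and Nocedal [4], which grows only by the square of the relative secant error. An [1] uses this fact to prove Q-superlinear convergence of a BFGS-accelerated difference-of-convex iteration under (1.5), from any positive definite initial matrix. Since (1.3) is the BFGS update for the pair $(s_i,y_i/\rho_i)$, the same estimate covers $\sum(\rho_i-1)^2<\infty$. The explicit rates in [7, 10] concern the unmodified secant equation. These results leave open a choice such as $\rho_i=1+1/\log(i+2)$. They also leave open whether a run in several dimensions can be Q-superlinear without $\rho_i\to1$.

Our main result answers both questions. With $\|x\|_G=(x^TGx)^{1/2}$, put

$$Q=\limsup_{i\to\infty}\frac{\|x_{i+1}-x_*\|_G}{\|x_i-x_*\|_G},\qquad\tau=\limsup_{i\to\infty}|\rho_i-1|.$$

Q-superlinear convergence means $Q=0$. Under (A), every infinite direct prediction run converging to $x_*$ satisfies

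$$Q=0\iff\rho_i\to1,\qquad\text{and}\qquad\tau/5\le Q\le\tau\ \text{ if }\tau<1.\tag{1.6}$$

Section 2 proves the lower bound on $Q$. Section 3 proves the upper bound, along with local and global convergence theorems, and shows that (1.5) cannot be weakened. Section 4 applies these results to Biggs' method, with exact or inexact function values. Section 5 contains some closing remarks.

## 2. A necessary condition that holds for every run

In this section we show that a small value of $Q$ forces the parameters to be close to 1. In one dimension this is immediate, since a poor parameter spoils the next step. In several dimensions it only creates a poor eigenvalue of $H_{i+1}$, whose eigenvector later steps may avoid. We show that a rapidly converging run can never remove such an eigenvalue. As there are only $n$ eigenvalues, poor parameters can occur only finitely often.

We first fix notation for the rest of the paper. Unmarked norms are Euclidean, and $K$ denotes a positive constant, independent of $i$, which may change from line to line. The methods are invariant under the change of variables $x\mapsto G^{1/2}(x-x_*)$, and so is (A). In all proofs we therefore take $x_*=0$ and $G=I$. Put

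$$B_i=H_i^{-1},\quad u_i=\frac{s_i}{\|s_i\|},\quad v_i=\frac{g_i}{\|g_i\|},\quad p_i=v_i^TH_iv_i,$$

$$r_i=\frac{\|g_{i+1}\|}{\|g_i\|},\qquad\varepsilon_i=\frac{\|y_i-s_i\|}{\|s_i\|}.$$

When discussing one step we omit the index $i$ and write $+$ for $i+1$. The inverse form of (1.3) is

$$B=C+\frac{vv^T}{p},\qquad B_+=C+\frac{yy^T}{\rho\,s^Ty},\tag{2.1}$$

where $C=B-Bss^TB/s^TBs$ is positive semidefinite with null space spanned by $u$.

Since $\nabla f(x)=x+o(\|x\|)$, a run converging to $0$ has $Q=\limsup r_i$. It also has $\varepsilon_i\le\omega(\max\{\|x_i\|,\|x_{i+1}\|\})$ for large $i$, so $\varepsilon_i\to0$. For any $c>0$ and $\theta\in(0,1)$, condition (1.5) is equivalent to $\sum_k\omega(c\theta^k)^2<\infty$. Hence

$$\sum\varepsilon_i^2<\infty\quad\text{whenever }x_i\to0\text{ R-linearly.}\tag{2.2}$$

**Theorem 2.1** Assume (A). Let an infinite run converge to $x_*$, with $\lambda_i=1$ for all large $i$ and $Q<1$. Then

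$$(1-Q)^3\le\liminf\rho_i\le\limsup\rho_i\le\frac{(1+Q)^2}{1-Q}.$$

In particular, $Q=0$ implies $\rho_i\to1$.

**Proof:** We construct matrices whose negative eigenvalues are almost monotone, and then count those eigenvalues.

Fix $q\in(Q,1)$. By (2.2), $\sum\varepsilon_i^2<\infty$. For a unit step, $g-Hg=g_+-(y-s)$, and $\|s\|\le\|y\|/(1-\varepsilon)=O(\|g\|)$. So for large $i$, the only indices we consider, $r\le q$ and $\|v-Hv\|\le q$. Put $c=u^Tv$. As $Hv$ is parallel to $u$, we get

$$1-q\le p\le1+q,\qquad1-q^2\le c^2\le1.\tag{2.3}$$

Let $\hat y=y/\sqrt{s^Ty}=u+O(\varepsilon)$ and $S=I+u(\hat y-u)^T$. Then $B_+=S^T(C+uu^T/\rho)S$ and $S\to I$. The minimax principle gives the following fact.

> **(E)** Up to factors $1+o(1)$, the eigenvalues of $B_+$ are $1/\rho$ and the $n-1$ eigenvalues of $C$ on $u^\perp$.

*Step 1: a matrix inequality.* We treat two cases together:

$$\sigma=1,\qquad\kappa=\frac q{(1+q)^2},\qquad0<\mu<\mu_0=\frac{1-q}{(1+q)^2};$$

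$$\sigma=-1,\qquad\kappa=\frac q{(1-q)^2},\qquad\mu>\mu_0=\frac1{(1-q)^3}.$$

Fix $\mu$ and define

$$A=\sigma(B-\mu I)-\kappa vv^T,\qquad T=I-\frac{uy^T}{y^Tu}.$$

For $\xi\in R^n$ put $a=u^T\xi$, $b=v^T\xi$, $\bar a=y^T\xi/y^Tu$ and $a'=a-\bar a$. Then $T\xi=\xi-\bar au$, $y^TT\xi=0$ and $|a'|\le K\varepsilon\|\xi\|$. From (2.1) and $g_+=g+y$,

$$\|T\xi\|^2=\|\xi\|^2-a^2+a'^2,\qquad(T\xi)^TB_+T\xi=\xi^TB\xi-\frac{b^2}p,\qquad v_+^TT\xi=\frac{b-c\bar a}r.$$

Since $r\le q$, it follows that

$$\xi^TA\xi-(T\xi)^TA_+T\xi\ge R+\sigma(\mu_0\bar a^2-\mu a^2+\mu a'^2),\tag{2.4}$$

where

$$R=\sigma\Big(\frac{b^2}p-\mu_0\bar a^2\Big)-\kappa b^2+\frac\kappa{q^2}(b-c\bar a)^2.$$

We claim that $R\ge0$. If $\sigma=1$, then (2.3) and the Cauchy–Schwarz inequality give

$$(1+q)^2R\ge b^2+\frac{(b-c\bar a)^2}q-(1-q)\bar a^2\ge\frac{c^2\bar a^2}{1+q}-(1-q)\bar a^2\ge0.$$

If $\sigma=-1$, they give

$$(1-q)^2R\ge-b^2+\frac{(c\bar a)^2}{1-q}+\frac{(b-c\bar a)^2}q\ge0.$$

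In both cases $\gamma=\sigma(\mu_0-\mu)/2$ is positive, and the last term of (2.4) is at least $\gamma a^2-Ka'^2$. Thus

$$T^TA_+T\preceq A-\gamma uu^T+K\varepsilon^2I,\qquad\|T\|^2\le1+K\varepsilon^2.\tag{2.5}$$

*Step 2: the negative eigenvalues converge.* Let $\alpha_1(i)\le\dots\le\alpha_n(i)$ be the eigenvalues of $A_i$, and put $N_j(i)=\max\{-\alpha_j(i),0\}$. Suppose $N_j(i)>K\varepsilon_i^2$. By (2.5), $T$ is injective on the span of the first $j$ eigenvectors of $A_i$. Applying the minimax principle to the image of that span gives

$$(1+K\varepsilon_i^2)\,N_j(i+1)\ge N_j(i)-K\varepsilon_i^2.$$

This inequality is trivial if $N_j(i)\le K\varepsilon_i^2$. Hence $(1+N_j(i))\prod_{l<i}(1+K\varepsilon_l^2)$ is eventually nondecreasing, and $N_j(i)$ has a limit $L_j\in[0,\infty]$.

These limits are finite. For $\sigma=1$ this follows from $A\succeq-(\mu+\kappa)I$. For $\sigma=-1$, suppose that exactly $k\ge0$ of them are infinite. Both $A+B$ and $B-C$ are bounded. So for each of $B$ and $C$, the $k$ largest eigenvalues tend to infinity and the others are bounded. By (E), $1/\rho_i$ must be bounded, say by $M$, since otherwise $k+1$ eigenvalues of $B_+$ would tend to infinity along a subsequence. Then $B_+\preceq C+2Muu^T+K\varepsilon^2I$, so

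$$\|B_+\|\le\max\{\|B\|,2M\}+K\varepsilon^2.$$

Thus $B_i$ is bounded and $k=0$.

*Step 3: counting.* Let $m$ be the number of positive $L_j$. Let $\Pi$ be the orthogonal projector onto the span of the first $m$ eigenvectors of $A$. We have $0\preceq T\Pi T^T\preceq(1+K\varepsilon^2)I$, so taking the trace of (2.5) against $\Pi$ yields

$$-(1+K\varepsilon_i^2)\sum_{j=1}^nN_j(i+1)\le\sum_{j=1}^m\alpha_j(i)-\gamma\|\Pi u\|^2+o(1).$$

The left side and the sum on the right both tend to $-\sum L_j$. Hence $\Pi u\to0$, and in particular $m<n$. Next,

$$Au=(\sigma/p-\kappa)\,c\,v-\sigma\mu u,$$

and by (2.3) the coefficient of $v$ is bounded away from zero. Since $\|\Pi Au\|\le K\|\Pi u\|$, we also have $\Pi v\to0$.

Suppose $m>0$. For a unit vector $\xi$ in the range of $\Pi$, let $\xi^\circ$ be its orthogonal projection on $u^\perp$. Uniformly in $\xi$, we have $\|\xi^\circ\|\to1$ and

$$\sigma\,(\xi^\circ)^T(C-\mu I)\xi^\circ=\xi^TA\xi+o(1)\le-L_m+o(1).$$

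So the restriction of $\sigma(C-\mu I)$ to $u^\perp$ has $m$ eigenvalues below a fixed negative number. For $m=0$ this statement is vacuous.

Now suppose that $\sigma(1/\rho_i-\mu)$ is below a fixed negative number infinitely often. At those indices, (E) gives $\sigma(B_+-\mu I)$ at least $m+1$ eigenvalues below a fixed negative number. The same is then true of the smaller matrix $A_+$, which contradicts $L_{m+1}=0$.

Therefore $\liminf\sigma(1/\rho_i-\mu)\ge0$. Letting $\mu\to\mu_0$ and $q\to Q$ in each of the two cases proves the theorem. ∎

## 3. Sufficiency of the same condition

In this section we prove $Q\le\tau$. The arguments of [11] and [4] measure the distance from $H_i$ to the true inverse Hessian. Each $\rho_i\ne1$ may increase this distance, which is why they need a convergent series. We instead measure how far the spectrum of $H_i$ lies outside an interval containing the parameters, so that the parameters contribute nothing.

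The measure in Lemma 3.1 is a truncated form of the Byrd–Nocedal function [4]. The proof also uses the monotone movement of eigenvalues under an exact BFGS update, which goes back to Fletcher [5].

**Lemma 3.1** Let $0<a\le b$. For a positive definite $H$, let $\bar H$ be obtained by moving each eigenvalue of $H$ to the nearest point of $[a,b]$. There are a continuous function $\Phi(H)$ and a function $\Delta=\Delta(H,g)$, defined for $g\ne0$, with $0\le\Delta\le\Phi(H)$ and the following properties.

(i) If $s$ is a positive multiple of $-Hg$, $\varepsilon\le1/2$ and $\rho\in[a,b]$, then $\Phi(H_+)\le\Phi(H)-\Delta+K\varepsilon^2$.

(ii) For each $\delta>0$, $\|(H-\bar H)v\|\le\delta\exp(K_\delta\Delta)$.

Here $K$ depends only on $n,a,b$, and $K_\delta$ only on these and $\delta$.

**Proof:** Dividing $H$, $H_+$ and $\rho$ by $a$ preserves (1.3), so we may take $a=1$. Define

$$w(t)=\min\{1,\operatorname{dist}(t,[1/b,1])\},\qquad\varphi(t)=\int_1^tw(x)(1-1/x)\,dx,$$

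and $\Phi(H)=\operatorname{tr}\varphi(B)$. The function $\varphi$ is nonnegative and vanishes on $[1/b,1]$.

On the half-space $u^T\zeta>0$ put $B(\zeta)=C+\zeta\zeta^T$ and $F(\zeta)=\operatorname{tr}\varphi(B(\zeta))$. By (2.1), $B=B(z)$ and $B_+=B(z_+)$, where

$$z=-v/\sqrt p,\qquad z_+=y/\sqrt{\rho\,s^Ty}.$$

We set $\Delta=F(z)-F(u)$, which depends only on $H$ and $g$.

Since $B(\zeta)^{-1}\zeta=u/u^T\zeta$,

$$\nabla F(\zeta)=2\varphi'(B(\zeta))\zeta=2w(B(\zeta))\Big(\zeta-\frac u{u^T\zeta}\Big).\tag{3.1}$$

For positive definite $X,Y$ we have $\|w(X)\|\le1$. Expanding in eigenbases of $X$ and $Y$ also gives $\|w(X)-w(Y)\|_F\le\|X-Y\|_F$. Thus $\nabla F$ is bounded and Lipschitz on each convex set

$$Z_M=\{\zeta:\|\zeta\|\le M,\ u^T\zeta\ge1/M\},$$

with constants that do not depend on $C$.

We next show that $u$ minimizes $F$. Put $P=I-uu^T$ and $S=I+u(\zeta-u)^T$. Then $B(\zeta)=S^TB(u)S$, $\det S=u^T\zeta$ and $PS^{-1}=P$. Since $B(u)u=u$, these give

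$$B(u)^{-1}-I=P\,(B(\zeta)^{-1}-I)\,P.$$

By Cauchy interlacing, the $j$th eigenvalue of $PEP$ lies between $0$ and the $j$th eigenvalue of $E$, for any symmetric $E$. So the $j$th eigenvalue of $B(u)$ lies between 1 and the $j$th eigenvalue of $B(\zeta)$. Let $I_j$ be the interval joining these two eigenvalues. Then

$$F(\zeta)-F(u)=\sum_j\int_{I_j}w(t)\,|1-1/t|\,dt\ge0.$$

In particular $0\le\Delta\le\Phi(H)$. The same computation for $\operatorname{tr}-\log\det$, at $\zeta=z$, gives

$$\|z\|^2-1-2\log(u^Tz)=\sum_j\int_{I_j}|1-1/t|\,dt\le K(1+\Delta),\tag{3.2}$$

because $w\ge1/(2b)$ outside $[1/(2b),2]$.

To prove (i), note that $F(u/\sqrt\rho)=F(u)$, since $\varphi(1/\rho)=0$. So $u/\sqrt\rho$ also minimizes $F$, and $\nabla F$ vanishes there. This point and $z_+$ lie in a fixed $Z_M$, at distance at most $K\varepsilon$ from each other. Hence $F(z_+)\le F(u)+K\varepsilon^2$, which is (i).

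For (ii), inequality (3.2) gives

$$\|Hv\|=\frac1{\|z\|\,u^Tz}\le(u^Tz)^{-2}\le e^{K(1+\Delta)}.$$

As $\|\bar H\|\le b$, this settles the case $\Delta\ge1$.

If $\Delta\le1$, then (3.2) confines $z$ to a fixed $Z_M$. For a small fixed $\theta>0$, the point $z-\theta\nabla F(z)$ lies in $Z_{2M}$, and the value of $F$ there is at most $F(z)-\frac\theta2\|\nabla F(z)\|^2$. Since $F\ge F(u)$, we get $\|\nabla F(z)\|^2\le K\Delta$. By (3.1), $\|\varphi'(B)v\|\le K\sqrt\Delta$. Moreover,

$$\operatorname{dist}(1/t,[1,b])\le\delta/2+K_\delta|\varphi'(t)|\qquad(t>0).$$

Indeed, the left side is at most $|1-1/t|$, and where it exceeds $\delta/2$ the function $w$ is bounded away from zero. Working in an eigenbasis of $B$, we obtain $\|(H-\bar H)v\|\le\delta/2+K_\delta\sqrt\Delta$. This implies (ii) after enlarging $K_\delta$. ∎

We apply the lemma first to direct prediction. In contrast to Theorem 3.2 of [11], the matrix $H_0$ need not be close to $G^{-1}$, and no series of parameters has to converge.

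**Theorem 3.2** Assume (A).

(a) Let $0<a\le b<2$, let $N$ be a neighborhood of $x_*$, and let $H_0$ range over a compact set of positive definite matrices. If $x_0$ is close enough to $x_*$, then for every choice of $\rho_i\in[a,b]$ the direct prediction run is well defined, stays in $N$, and either stops at $x_*$ or converges to it.

(b) Every infinite direct prediction run that converges to $x_*$ with $\tau<1$ has $Q\le\tau$. If in addition $\rho_i$ has a limit, then $Q=\tau$.

**Proof:** Suppose $\rho_i\in[a,b]\subset(0,2)$. Put $\tau_0=\max\{|1-a|,|1-b|\}$ and fix $q\in(\tau_0,1)$. A unit step with $\varepsilon\le1$ has

$$r\le\|v-Hv\|+\varepsilon\|Hv\|\le\tau_0+\varepsilon b+2\|(H-\bar H)v\|.$$

By Lemma 3.1(ii) with $\delta=(q-\tau_0)/4$, there is $\bar\varepsilon\in(0,1/2]$ such that

$$r_i\le q\,e^{K\Delta_i}\quad\text{whenever }\varepsilon_i\le\bar\varepsilon.\tag{3.3}$$

Assume $\varepsilon_i\le\bar\varepsilon$ for $i<k$. Lemma 3.1(i) gives

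$$\Phi(H_k)+\sum_{i<k}\Delta_i\le\Phi(H_0)+K\sum_{i<k}\varepsilon_i^2.\tag{3.4}$$

Also $\|H_kv_k\|\le Ke^{K\Phi(H_k)}$, by (ii) and $\Delta_k\le\Phi(H_k)$. Together these yield

$$\|g_k\|+\|H_kg_k\|\le Ke^{K\Phi(H_0)}\big(qe^{K\bar\varepsilon^2}\big)^k\|g_0\|.\tag{3.5}$$

The constants do not depend on $\bar\varepsilon$, so we may decrease it until $qe^{K\bar\varepsilon^2}<1$.

For (a), shrink $N$ to a ball about $0$ on which $\|\nabla^2f-I\|\le\bar\varepsilon$. In this ball $\|x\|\le2\|\nabla f(x)\|$. If $x_0,\dots,x_k\in N$, then $\varepsilon_i\le\bar\varepsilon$ and $s_i^Ty_i>0$ for $i<k$, so (3.5) holds. Since $\|x_{k+1}\|\le2\|g_k\|+\|H_kg_k\|$, it follows that $x_{k+1}\in N$, provided $\|g_0\|$ is below a bound independent of $k$. Induction and (3.5) prove (a).

For (b), take $\tau<\tau_0<q<1$ and $[a,b]=[1-\tau_0,1+\tau_0]$. The preceding estimates apply to a tail of the run. By (3.5) the convergence is R-linear, so $\sum\varepsilon_i^2<\infty$ by (2.2). Then (3.4) gives $\Delta_i\to0$, and (3.3) gives $Q\le q$. Hence $Q\le\tau$.

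If $\rho_i\to\rho_*$, apply Lemma 3.1 to tails of the run with arbitrarily short intervals about $\rho_*$. In each case $\Delta_i\to0$, so (ii) shows that $H_iv_i-\rho_*v_i\to0$. Thus $r_i\to|1-\rho_*|$. ∎

The bound $b<2$ cannot be relaxed. In Schnabel's example $f(x)=x^2/2$, one has $x_{i+2}=(1-\rho_i)x_{i+1}$.

We turn to line search runs. In the next theorem, the proof of convergence at an R-linear rate is Powell's [9], in the form given to it by Byrd and Nocedal [4]. Its extension to bounded parameters is noted in [11]. The new conclusions concern the step length and $Q$.

**Theorem 3.3** Assume (A), and consider an infinite line search run whose parameters lie in a compact subset of $(0,\infty)$. Suppose either that the run converges to $x_*$, or that $f$ is convex and twice continuously differentiable with $\{x:f(x)\le f(x_0)\}$ bounded. Then $x_i\to x_*$ R-linearly. If moreover

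$$1-\beta_2<\liminf\rho_i\le\limsup\rho_i<2(1-\beta_1),\tag{3.6}$$

then $\lambda_i=1$ for all large $i$, and $Q\le\tau$.

**Proof:** In either case, after discarding finitely many steps, the mean Hessian along each step is positive semidefinite and uniformly bounded. So $\|y\|^2\le Ks^Ty$. We have

$$\operatorname{tr}B_+=\operatorname{tr}B-\frac1p+\frac{\|y\|^2}{\rho s^Ty},\qquad\frac{\det B_+}{\det B}=\frac{s^Ty}{\rho s^TBs}\ge\frac{1-\beta_2}{\rho\lambda}.$$

Since $-1/p\le\log p$, the positive function $\psi=\operatorname{tr}-\log\det$ satisfies $\psi(B_+)\le\psi(B)+K+\log(\lambda p)$. Summing and using the inequality of the means gives $\sum_{i<k}\lambda_ip_i\ge k/K$. By (1.4),

$$f(x_i)-f(x_{i+1})\ge\beta_1\lambda_ip_i\|g_i\|^2,$$

so $\liminf\|g_i\|=0$. In the convex case this implies $f(x_i)\to f(0)$, and then $x_i\to0$ because the minimizer is unique.

Near $0$ we have $\|\nabla f(x)\|^2\ge f(x)-f(0)$. Each late step therefore multiplies $f(x_i)-f(0)$ by at most $e^{-\beta_1\lambda_ip_i}$, and the convergence is R-linear.

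Now assume (3.6), and choose $[a,b]\subset(1-\beta_2,\,2(1-\beta_1))$ containing all late parameters. By (2.2) and Lemma 3.1, $\Delta_i\to0$ and $(H_i-\bar H_i)v_i\to0$. Thus $d=-Hg$ tends to zero, and every limit point of

$$\theta=\frac{\|d\|^2}{-g^Td}=\frac{\|Hv\|^2}{v^THv}$$

lies in $[a,b]$. Taylor's theorem gives

$$f(x+d)-f(x)=(1-\theta/2+o(1))\,g^Td,\qquad\nabla f(x+d)^Td=(1-\theta+o(1))\,g^Td.$$

So the unit step eventually satisfies (1.4). Since (3.6) implies $\tau<1$, Theorem 3.2(b) applies to a tail of the run. ∎

Combining these theorems gives the main result.

**Corollary 3.4** Assume (A), and let an infinite run converge to $x_*$.

(a) A direct prediction run converges Q-superlinearly if and only if $\rho_i\to1$. If $\tau<1$, it satisfies $\tau/5\le Q\le\tau$.

(b) A line search run both converges Q-superlinearly and eventually takes unit steps if and only if $\rho_i\to1$. Under (3.6), it satisfies $\tau/5\le Q\le\tau$.

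**Proof:** In view of Theorems 2.1, 3.2 and 3.3, only the constant 5 needs checking. If $Q\ge1/5$, then $\tau<1\le5Q$. If $Q<1/5$, Theorem 2.1 gives

$$\tau\le\max\Big\{3Q,\ \frac{Q(3+Q)}{1-Q}\Big\}\le4Q.\qquad∎$$

Finally we show that the smoothness hypothesis cannot be weakened. When (1.5) fails, small secant errors can slowly enlarge an eigenvalue of $H_i$ in a direction that the steps nearly avoid. A later step in that direction then makes poor progress. We prescribe such a run and fit a function to it using disjointly supported corrections, a device also used by Liu, Li and Wen [8].

**Theorem 3.5** Let $n\ge2$, fix $\beta_1,\beta_2$, and let $\omega$ be a modulus violating (1.5). There is $f\in C^2(R^n)$ with $\nabla f(0)=0$, $\nabla^2f(0)=I$ and

$$\|\nabla^2f(x)-I\|\le\min\{1/2,\ \omega(\|x\|)\}\quad\text{for all }x,$$

which has an infinite direct prediction run converging to $0$ with $\rho_i\to1$ and $Q>0$. Every step of this run satisfies (1.4).

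**Proof:** We construct the run in a coordinate plane, and extend each $H_i$ by the identity on its orthogonal complement. Fix a small $\theta>0$ and put $\Omega(t)=\theta\min\{1,\omega(t/4)\}$.

Given $H$ and $g$, we set $s=-Hg$, choose $y$ and $\rho$, and put $g_+=g+y$. In the plane, $H_+$ is the unique symmetric matrix such that

$$H_+y=\rho s,\qquad\nu^TH_+\nu=\nu^TH\nu\quad\text{for }\nu\perp s.\tag{3.7}$$

Say that the state is $\langle a,h\rangle$ if $Hg=ag$ and the other eigenvalue of $H$ is $h$. We use two kinds of step from such a state.

A *plain step* takes $y=s$ and requires $a\ne1$. It has $\varepsilon=0$ and $r=|1-a|$, and leads to $\langle\rho,h\rangle$. Its new gradient does not depend on $\rho$.

For a *tilted step*, rotate and scale so that $s=(1,0)$ and $g=(-1/a,0)$, and take $y=(1,\gamma)$. Then $\varepsilon=|\gamma|$. With $t=1-1/a$, (3.7) gives

$$g_+=(t,\gamma),\qquad H_+=\begin{pmatrix}\rho+h\gamma^2&-h\gamma\\-h\gamma&h\end{pmatrix},\qquad H_+g_+=\Big(\rho t-\frac{h\gamma^2}a,\ \frac{h\gamma}a\Big).\tag{3.8}$$

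In the two cycles below, $0<e\le\eta\le\theta$ and $|h-1|\le2\theta$.

*Raising cycle.* Start from $\langle a,h\rangle$ with $a=1+\eta$. Take a tilted step with $\rho=a$ and $\gamma=te$. The next step is

$$s'=-t\,(m,\ he/a),\qquad m=a-hte^2/a.$$

For that step choose

$$y'=-t\,(m,e),\qquad\rho'=\kappa a,\qquad\kappa=\frac{a^3+he^2}{am^2+he^2}.$$

The resulting matrix is $\kappa\operatorname{diag}(a,h)$. To check this by (3.7), note that it maps $y'$ to $\rho's'$, and that at $\nu=(-he/a,\,m)$ the old and new quadratic forms both equal $(h/a)(a^3+he^2)$. The resulting gradient is $t(1-m,0)$. The state is therefore $\langle\kappa a,\kappa h\rangle$, where

$$\kappa-1=\frac{hte^2(a+m)}{am^2+he^2}=(2+O(\theta))\,\eta e^2.$$

End the cycle with a plain step. For small $\theta$, each of the three steps has $\varepsilon\le e$ and $\eta/2\le r\le2\eta$.

*Releasing cycle.* Start from $\langle a,h\rangle$ with $a=1-e^2$ and $h\ge1+\theta$. Take a tilted step with $\rho=1$ and $\gamma^2=t(a-h)/h$, so that $0<|\gamma|\le e$. By (3.8), $H_+g_+=(h/a)g_+$ and $\det H_+=h$. The new state is $\langle h/a,a\rangle$. End the cycle with a plain step, which has $r=h/a-1\ge\theta$.

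*The run.* The parameter of each plain step is chosen to supply the value of $a$ required by the next cycle. Start from $\langle1+\theta,1\rangle$ with $\|g_0\|=1$, and proceed in stages $j=1,2,\dots$, with $\eta=\theta/j$ in stage $j$. Let $g$ denote the gradient at the start of a cycle.

In each stage, repeat raising cycles with $e=\min\{\eta,\Omega(\eta\|g\|/2)\}$ until $h\ge1+\theta$. This takes finitely many cycles. Otherwise, since each cycle multiplies $\|g\|$ by at least $(\eta/2)^3$, the failure of (1.5) would give $\sum e^2=\infty$, and $h$ would be unbounded. Finish the stage with one releasing cycle, using $e=\min\{\eta,\Omega(\|g\|)\}$.

The sequence so obtained has $\rho_i\to1$, and $r_i\ge\theta$ infinitely often. Throughout,

$$\|H_i-I\|=O(\theta),\qquad0<r_i=O(\theta),\qquad\varepsilon_i\le\Omega(\|g_i\|).$$

*The function.* Put $x_i=-\sum_{l\ge i}s_l$ and $d_i=g_i-x_i=-\sum_{l\ge i}(y_l-s_l)$. Then $\|d_i\|\le K\Omega(\|g_i\|)\|g_i\|$, with $K$ independent of $\theta$. For small $\theta$ we have $\|x_i\|\ge\|g_i\|/2$ and $\|x_{i+1}\|\le\|x_i\|/4$.

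Let $\chi$ be a smooth function on $R^n$, equal to 1 near $0$ and supported in the ball of radius $1/2$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_i\chi\Big(\frac{x-x_i}{\|x_i\|}\Big)\,d_i^T(x-x_i).$$

The supports are disjoint, so $f(x_i)=\frac12\|x_i\|^2$ and $\nabla f(x_i)=g_i$. On the $i$th support $\|x\|\ge\|g_i\|/4$, and the Hessian of the $i$th term has norm at most

$$K\Omega(\|g_i\|)\le K\theta\min\{1,\omega(\|x\|)\}.$$

As $x\to0$, the sum, its gradient and its Hessian are $o(\|x\|^2)$, $o(\|x\|)$ and $o(1)$ respectively. So for small $\theta$ the function $f$ has the stated properties, and $Q=\limsup r_i\ge\theta$. Lastly,

$$f(x_{i+1})-f(x_i)=(\tfrac12+O(\theta))\,g_i^Ts_i,\qquad g_{i+1}^Ts_i=O(\theta)\,g_i^Ts_i,$$

so (1.4) holds when $\theta$ is small. ∎

## 4. Consequences for Biggs' method

In this section we specialize the criterion to Biggs' parameter. Interpolate the values and slopes of $f$ at the two ends of a step by a cubic. Biggs requires $s_i^TB_{i+1}s_i$ to equal the second derivative of this cubic at the new point. As derived in [11, Section 4], this means $\rho_i=1/t_i$, where

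$$t_i=1+3\,\frac{(g_i+g_{i+1})^Ts_i-2\,(f(x_{i+1})-f(x_i))}{s_i^Ty_i}.\tag{4.1}$$

The *safeguarded* method fixes $0<\rho_{\min}\le1\le\rho_{\max}$ and takes $1/\rho_i$ to be the point of $[1/\rho_{\max},1/\rho_{\min}]$ nearest to $t_i$.

We need only that $t_i$ approaches 1, with no estimate of the speed. As in [11], the numerator in (4.1) equals $\int_0^1(2\theta-1)\,s_i^T\nabla^2f(x_i+\theta s_i)s_i\,d\theta$. Subtracting $I$ from the Hessian leaves this integral unchanged. So if $\|\nabla^2f-I\|\le\omega_i<1$ along the step, then

$$|t_i-1|\le\frac{3\omega_i}{2(1-\omega_i)}.\tag{4.2}$$

The two theorems of [11] on Biggs' method now follow as special cases of Section 3, under weaker hypotheses.

**Theorem 4.1** Assume (A), and let $H_0$ be any positive definite matrix. In each of the following cases, Biggs' method stops at $x_*$ or converges to it Q-superlinearly:

(a) direct prediction without a safeguard, with $x_0$ sufficiently close to $x_*$ (depending on $H_0$);

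(b) a safeguarded line search run from any $x_0$, where $f$ is convex and twice continuously differentiable and $\{x:f(x)\le f(x_0)\}$ is bounded.

**Proof:** For (a), use (4.2) to choose a ball $N$ about $0$ in which the safeguard $[1/2,3/2]$ is never active. Theorem 3.2(a) keeps the safeguarded run in $N$, so it coincides with the unsafeguarded run, and it stops at $0$ or converges to $0$. For (b), a run can stop only at the unique minimizer, and an infinite run converges by Theorem 3.3. In both cases (4.2) gives $\rho_i\to1$ along an infinite run, and Corollary 3.4 applies. ∎

Unlike the BFGS update, formula (4.1) depends on a difference of function values, and this difference may be inaccurate. Because our criterion is necessary as well as sufficient, it identifies exactly the accuracy required.

**Theorem 4.2** Assume (A). Consider the safeguarded method with $\rho_{\min}<1<\rho_{\max}$, and suppose that $f(x_{i+1})-f(x_i)$ is replaced in (4.1) by $f(x_{i+1})-f(x_i)+\delta_i$. Gradients, and conditions (1.4) if they are used, remain exact.

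(a) An infinite direct prediction or line search run converging to $x_*$ both converges Q-superlinearly and eventually takes unit steps if and only if $\delta_i=o(\|s_i\|^2)$.

(b) Let $\rho_{\max}<2$ and fix a positive definite $H_0$. If $x_0$ is sufficiently close to $x_*$, then for arbitrary errors $\delta_i$ the direct prediction run stops at $x_*$ or converges to it with

$$Q\le\max\{1-\rho_{\min},\ \rho_{\max}-1\}.$$

**Proof:** Along a run converging to $0$, we have $s_i^Ty_i=(1+o(1))\|s_i\|^2$. By (4.2), the computed value of $t_i$ is

$$1+o(1)-6\delta_i/s_i^Ty_i.$$

Since 1 is interior to the safeguarding interval, $\rho_i\to1$ if and only if $\delta_i=o(\|s_i\|^2)$. Part (a) now follows from Corollary 3.4. Part (b) is an instance of Theorem 3.2. ∎

## 5. Summary and concluding remarks

Under (A), the condition $\rho_i\to1$ characterizes Q-superlinear convergence of every infinite direct prediction run converging to $x_*$. The speed at which the parameters approach 1 is irrelevant. When they do not approach 1 but $\tau<1$, the number $\tau$ still determines $Q$ within a factor of five, whatever the dimension or conditioning. For $n\ge2$, the square-Dini moduli are exactly those for which the characterization holds for all functions.

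For the design of such methods, this means that a rule for $\rho_i$ may be chosen for its behavior far from the solution. To obtain Q-superlinear convergence of a convergent run, it is enough to check that the rule tends to 1. For Biggs' rule, a safeguard inside $(0,2)$ also preserves local convergence when the function values in (4.1) are unreliable.

Three limitations should be noted. Theorem 2.1 needs unit steps, since in one dimension a step length can compensate for any parameter. The upper bound in (1.6) is attained, but we do not claim that the constant $1/5$ is best possible. Finally, the proofs use the structure (2.1) of the BFGS update, and we have not treated the modified secant forms of other updates.

## References

[1] N. T. An, "Secant acceleration of DC iterations", arXiv:2612.00895 (2026).

[2] M. C. Biggs, "A note on minimization algorithms which make use of non-quadratic properties of the objective function", Journal of the Institute of Mathematics and its Applications 12 (1973) 337–338.

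[3] C. G. Broyden, J. E. Dennis and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", Journal of the Institute of Mathematics and its Applications 12 (1973) 223–246.

[4] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM Journal on Numerical Analysis 26 (1989) 727–739.

[5] R. Fletcher, "A new approach to variable metric algorithms", Computer Journal 13 (1970) 317–322.

[6] H. Y. Huang, "Unified approach to quadratically convergent algorithms for function minimization", Journal of Optimization Theory and Applications 5 (1970) 405–423.

[7] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", arXiv:2404.16731 (2024).

[8] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596 (2026).

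[9] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R. W. Cottle and C. E. Lemke, eds., Nonlinear Programming (SIAM-AMS Proceedings, vol. IX, 1976).

[10] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", Journal of Optimization Theory and Applications 188 (2021) 744–769.

[11] R. B. Schnabel, "Q-superlinear convergence of Biggs' method and related methods for unconstrained optimization", Report CU-CS-133-78, Department of Computer Science, University of Colorado at Boulder (1978).

[12] Y. Yuan, "A modified BFGS algorithm for unconstrained optimization", IMA Journal of Numerical Analysis 11 (1991) 325–332.
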